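\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\N{\mathbb{N}}
\newcommand\CC{\mathbb{C}}
\newcommand\cR{\mathcal{R}}
\newcommand\dd{\mathrm{d}}
\newcommand\codim{\operatorname{codim}}

\begin{document}

\title{Which Differential Equations Should Time a Hybrid Program? A Universality Theorem for Minimum-Dimension STL Monitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Signal temporal dynamic logic reasons about time-bounded specifications by adding a ghost clock to a hybrid program. Ghost variables may follow any polynomial differential equation, so we ask which equations are needed to check a formula of signal temporal logic (STL) with the fewest ghosts. We consider nondeterministic hybrid monitors that recognize a formula exactly. All equations turn out to be needed, already for Boolean signals and formulas of nesting depth two with intervals $[0,b]$. Precisely, for every polynomial differential equation with rational coefficients and every $g\in\N$, we construct a formula whose least number of ghosts, $d=O(g+1)$, is attained using that equation alone. The flows of any monitor with at most $d+g$ ghosts first-order define the flow of that equation on an open set. In particular, nonlinear equations can save ghosts over all affine ones. We also prove that the least number of ghosts is uncomputable when differential equations are restricted to affine ones and jumps may use real arithmetic.
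\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many requirements on hybrid systems are deadlines. Signal temporal logic (STL)~\cite{MN04} states such requirements, and differential dynamic logic (d$\mathcal L$)~\cite{Pla08} proves properties of hybrid programs. Ahmad and Jeannin~\cite{AJ21} connect the two in signal temporal dynamic logic (STd$\mathcal L$). Their main device is the program $timed(\alpha,q)$, which adds $q'=1$ to every differential equation of $\alpha$. The variable $q$ is a \emph{ghost}: it records something about an execution without affecting it.

Trace formulas of STd$\mathcal L$ have no nested temporal operators. For nested operators with nonsingular intervals, the standard remedy is to add more clocks~\cite{AFH96,MNP06}. A timed automaton has no other option, but a hybrid program may give its ghosts any polynomial dynamics. Each ghost also adds a dimension to the resulting verification problem. This leads to our question: \emph{which differential equations are needed to check an STL formula with the fewest ghosts?}

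We consider Boolean signals and integer time bounds, so that no dynamics can enter through the predicates. Our formulas only say whether certain events come early, on time or late. One might expect clocks, or at least linear arithmetic, to be optimal for them. We show that they encode all polynomial differential equations.

Throughout, monitors are nondeterministic, recognize their formula exactly, and have finite control and the clock $q$ for free. Their \emph{dimension} is the number of further ghosts. Our contributions are the following.
\begin{itemize}
\item Addition can save an unbounded factor in dimension over clocks, and multiplication an unbounded factor over addition (Proposition~\ref{prop:example}).
\item For every polynomial differential equation with rational coefficients, there are formulas whose least dimension is attained using that equation alone. Monitors whose flows do not locally define its flow are larger by a factor greater than one that depends only on the equation (Theorem~\ref{thm:ode}).
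\item For monitors with affine differential equations and real-arithmetic jumps, the least dimension is uncomputable, even up to an additive constant (Theorem~\ref{thm:undec}).
\end{itemize}
The last two results come from one universality theorem (Theorem~\ref{thm:univ}).

Section~\ref{sec:example} gives a running example. Section~\ref{sec:monitors} defines monitors and proves a lemma for splicing their runs. Section~\ref{sec:univ} proves the main results. Sections~\ref{sec:future} and~\ref{sec:related} discuss open questions and earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Motivation and Running Example}\label{sec:example}

A controller sends $n$ commands and later receives $n$ replies. Each reply is due a fixed time after its command. We require the absence of one-sided drift: \emph{some reply is early if and only if some reply is late.}

If one reply is early and another is late, a monitor can guess which two and time them. The hard case is when all replies are on time. With clocks, the monitor must then time all $n$ of them. With addition, it can compare the sum of the due times with the sum of the reply times. Equal sums do not show that every reply is on time, but they do show that the requirement holds.

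The sum acts as a checksum, and it works because of the shape of its level sets: no two distinct points of a level set are ordered coordinatewise. A requirement that compares more than two batches of events can impose much finer conditions on that shape. We will use such conditions to force the level sets to contain the solutions of a given differential equation.

\section{Monitors with Ghost Variables}\label{sec:monitors}

\subsection{Signals and Formulas}

A \emph{signal} is a right-continuous map from a time interval $[0,T']$ to $\{0,1\}^N$ with finitely many changes. Its components are the flags $p_1,\dots,p_N$. Formulas are
\[
\pi ::= p_i \mid \neg\pi \mid \pi\wedge\pi \mid \square_{[a,b]}\pi ,
\]
where $a<b$ are in $\N=\{0,1,\dots\}$, and $\lozenge_{[a,b]}\pi$ abbreviates $\neg\square_{[a,b]}\neg\pi$. The formula $\square_{[a,b]}\pi$ holds at time $t$ if $\pi$ holds throughout $[t+a,t+b]$. The \emph{horizon} $\|\pi\|$ is the largest sum of upper bounds along a chain of nested operators. We evaluate $\pi$ at time $0$ on signals of length $\|\pi\|$.

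For $t\in(0,1]^N$ and $T=2N+2$, let $\sigma_t$ be the signal of length $2T$ in which $p_i$ is true exactly from time $2i+t_i$ on. We call this change \emph{event} $i$, and $t_i$ its \emph{offset}. The signals $\sigma_t$ are exactly the models of
\begin{equation}\label{eq:shape}
\bigwedge_i \square_{[0,2i]}\neg p_i\wedge\lozenge_{[0,2i+1]}p_i\wedge\square_{[0,T]}(p_i\to\square_{[0,T]}p_i).
\end{equation}
On these signals, for $i<j$,
\begin{align*}
t_j\le t_i&\iff\square_{[0,T]}(p_i\to\lozenge_{[0,2(j-i)]}p_j),\\
t_i\le t_j&\iff\square_{[0,T]}(\neg p_i\to\square_{[0,2(j-i)]}\neg p_j).
\end{align*}

\begin{definition}[Order formulas]
Let $L\subseteq(0,1]^N$ be given by a Boolean combination of comparisons $t_i\le t_j$. The \emph{order formula} $\pi_L$ is the conjunction of~\eqref{eq:shape} with the translation of that combination.
\end{definition}

The models of $\pi_L$ are the $\sigma_t$ with $t\in L$. The formula has nesting depth two, and all its intervals have the form $[0,b]$.

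\subsection{Monitors}

\begin{definition}[Monitors]
A \emph{monitor of dimension $d$} has a read-only clock $q$ and ghosts $y\in\R^d$, all initially zero. It has finitely many modes, of which one is initial and some are accepting. Each mode carries an equation
\[
q'=1,\ y'=f(q,y)\ \&\ \chi(q,y)
\]
with evolution domain $\chi$. There are finitely many jumps between modes. Each carries a relation $J(q,y,y^+)$ between old and new ghost values, and is silent or labelled by a value in $\{0,1\}^N$. Here $f$ is polynomial, $\chi$ and $J$ are first-order formulas of real arithmetic, and all coefficients are rational.

A \emph{run} on a signal is a finite sequence of evolutions and jumps that lasts as long as the signal. Its labelled jumps read the initial value at time $0$ and each new value at the time of the change. The run accepts if it ends in an accepting mode. A monitor is \emph{for $\pi$} if, among signals of length $\|\pi\|$, exactly the models of $\pi$ have an accepting run.
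\end{definition}

Running such a monitor alongside a program $\alpha$ turns $\langle\alpha\rangle\pi$ into a reachability question and $[\alpha]\neg\pi$ into a safety question.

A monitor is \emph{discrete} if every $f$ is zero, and \emph{affine} if every $f$ is affine. Neither term restricts the jumps. A monitor is \emph{linear} if every $f$ is constant and every $\chi$ and $J$ uses only linear arithmetic. A \emph{clock monitor} is a timed automaton: all rates are $1$, jumps only reset ghosts to zero, and guards and domains are conjunctions of comparisons of a variable with a rational. A monitor \emph{uses only} $y'=f(y)$ if, in each mode, at most one tuple of ghosts follows this equation and all other ghosts are constant.

\subsection{Definability}

To say that a monitor needs an equation, we must allow for disguises such as changes of coordinates and inverse functions. First-order definability does this.

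Let $\R_{\rm an}$ be the ordered real field with the restrictions of all analytic functions to compact boxes in their domains. A \emph{structure} $\cR$ will mean a reduct of $\R_{\rm an}$ that expands the ordered field. Definitions may use real parameters. These structures are o-minimal, and we use the following standard facts~\cite{vdD98,DM96}.
\begin{itemize}
\item A definable set that is somewhere dense has interior.
\item A definable family of nonempty sets has a definable choice function.
\item A definable map on an open box is analytic on some open sub-box.
\item The dimension of definable sets is monotone, additive on products, preserved by definable injections, and equal to the usual dimension on submanifolds. A definable subset of $\R^n$ has dimension $n$ exactly when it has interior.
\end{itemize}
Open boxes are always nonempty. We write $\Phi_f(t,y)$ for the flow of $y'=f(y)$.

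\begin{definition}[$\cR$-monitors]
A monitor is an \emph{$\cR$-monitor} if the flow of each mode, restricted to any compact box in the domain of that flow, is definable in $\cR$.
\end{definition}

Every monitor is an $\cR$-monitor for the structure generated by its own restricted flows. We call a monitor \emph{algebraic} if $\cR$ can be the real field. We call it \emph{elementary} if $\cR$ can be $\R^{\rm RE}$, the real field with $\exp|_{[0,1]}$ and $\sin|_{[0,\pi]}$. Affine monitors are elementary.

\subsection{Splicing Runs}

Divide the events into $H$ consecutive groups, called \emph{rounds}. Whatever a monitor remembers between rounds must pass through its mode and its ghosts.

\begin{lemma}[Splicing]\label{lem:splice}
Let $M$ be an $\cR$-monitor of dimension $D$ for $\pi_L$. Let $\iota=(\iota_1,\dots,\iota_H):(0,1)^\nu\to L$, where $\iota_h$ gives the offsets of round $h$ and each offset is a coordinate of the argument. There are an open box $U\subseteq(0,1)^\nu$ and definable analytic maps $z_1,\dots,z_{H-1}:U\to\R^D$ with the following property. If $\xi^1,\dots,\xi^H\in U$ and $z_h(\xi^h)=z_h(\xi^{h+1})$ for all $h<H$, then
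\[
(\iota_1(\xi^1),\dots,\iota_H(\xi^H))\in L .
\]
If $M$ is linear, the $z_h$ can be taken affine.
\end{lemma}

\begin{proof}
A \emph{scheme} is a finite accepting path of modes and jumps, together with a compact rational box $[0,\theta]\times B$ in the domain of the flow for each evolution. A run follows the scheme if it takes this path and the duration and starting state of each evolution lie in the corresponding box. Domains of flows are open, so every accepting run follows one of the countably many schemes.

The runs that follow one scheme, described by their durations and intermediate states, form a definable set. So does the set of $\xi$ for which $\sigma_{\iota(\xi)}$ has such a run. These sets cover $(0,1)^\nu$. By Baire's theorem one of them is somewhere dense, and so contains an open box $U$. Choose definably an accepting run for each $\xi\in U$.

If $i$ is the last event of round $h$, call time $2i+2$ the $h$-th \emph{cut}. Let $z_h(\xi)$ be the ghost values when the chosen run first reaches this cut. Shrink $U$ so that each $z_h$ is analytic and the mode at each cut is constant.

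If $z_h(\xi^h)=z_h(\xi^{h+1})$, the runs for $\xi^h$ and $\xi^{h+1}$ have the same mode, clock and ghosts at the $h$-th cut. Switching from one to the other at each cut gives an accepting run on the signal with the stated offsets.

For a linear monitor, the runs along a fixed path are definable in $(\R,+,<,1)$. The same argument applies there, and definable maps are piecewise affine~\cite{vdD98}.
\end{proof}

\subsubsection{Running Example: Checksums}

\begin{proposition}\label{prop:example}
For every $n\geq 2$ there are order formulas $\pi_n$ and $\pi_n^*$ with $O(n)$ operators such that:
\begin{enumerate}
\item $\pi_n$ has a linear monitor of dimension $2$, and its clock monitors have dimension at least $n$;
\item $\pi_n^*$ has a discrete monitor of dimension $8$, and its linear monitors have dimension at least $n/6$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take two rounds with offsets $u,v\in(0,1]^n$. Require that some $v_i<u_i$ if and only if some $v_j>u_j$. The linear monitor either guesses and checks such $i$ and $j$, or checks $\sum u_i=\sum v_i$.

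Suppose a clock monitor has fewer than $n$ ghosts. Take an accepting run for $u=v$, with $1,u_1,\dots,u_n$ linearly independent over $\Q$. For some $i$, no ghost has its last reset before the cut at a time in $u_i+\Q$. Delay by a small $\varepsilon>0$ every jump after the cut whose time is in $u_i+\Q$. The order of the jumps is unchanged.

A clock reading at a jump, or at the end of the run, is a difference of two times. If it is rational, both times move or neither does. If it is irrational, it stays on the same side of each constant of the monitor. So all guards still hold, and so do the domains, which are convex. The monitor accepts a signal with one late reply and no early one, a contradiction.

(2) Take four rounds, where round $h$ has offsets $a^h_1,b^h_1,\dots,a^h_n,b^h_n$. Call an index $j$ \emph{trivial} if $(a_j^h,b_j^h)$ does not depend on $h$. Call it \emph{positive} if
\[
a^1_j=a^3_j,\quad a^2_j=a^4_j,\quad b^1_j=b^2_j,\quad b^3_j=b^4_j
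\]
and $(a^2_j-a^1_j)(b^3_j-b^1_j)>0$. Both are Boolean combinations of comparisons. Require that if every index is trivial or positive, then every index is trivial.

The discrete monitor either guesses an index of neither kind and stores its eight offsets, or checks that
\[
\textstyle\sum_j\,(a^1_jb^1_j-a^2_jb^2_j-a^3_jb^3_j+a^4_jb^4_j)=0 .
\]
A trivial index contributes zero and a positive index contributes a positive amount, so this monitor is correct.

For a linear monitor of dimension $D<n/6$, apply Lemma~\ref{lem:splice} with all four rounds equal to $\xi=(a,b)$. The map $(z_1,z_2,z_3)$ is affine with values in $\R^{3D}$. Hence there is a small $\delta\in\R^n\setminus\{0\}$ such that its linear part vanishes on $(\delta,0)$ and $(0,\delta)$. Splice $\xi$, $\xi+(\delta,0)$, $\xi+(0,\delta)$ and $\xi+(\delta,\delta)$. The result violates the requirement.
\end{proof}

\section{Universality of Ghost Dynamics}\label{sec:univ}

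We first encode a condition on an unknown function by comparisons between points of a set. We then build a formula whose small monitors must have such a set as a level set of their checksum.

\subsection{Constraints and Their Realizations}

\begin{definition}[Constraints]
A \emph{constraint} consists of integers $k,r\ge1$ and a set $\Theta\subseteq\R^k\times\R^k$ that is semialgebraic over $\Q$. A \emph{realization} is an injective analytic map $c$ from an open box $S\subseteq\R^r$ to $\R^k$ such that
\[
(c(s),c(\bar s))\in\Theta\quad\text{for all }s,\bar s\in S .
\]
A polynomial equation $y'=f(y)$ over $\Q$ in at most $k$ variables \emph{computes} $c$ if
\[
c(s)=O\big(s,\Phi_f(\theta(s),I(s))\big)
\]
for maps $I,O,\theta$ that are semialgebraic over $\Q$, with $0\le\theta<1$.
\end{definition}

Fix a constraint. Put $\rho=r+2$ and $m=\rho+k+1$, and write points of $\R^m$ as
\[
x=(a,b,s_1,\dots,s_r,v_0,\dots,v_k).
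\]
Let $A$ be the matrix with entries $(i+1)^j$ for $0\le i\le k$ and $0\le j<\rho$. Its square submatrices are generalized Vandermonde matrices with distinct positive nodes, and so are nonsingular. Placing the $\rho\times\rho$ identity matrix above $A$ therefore gives an $m\times\rho$ matrix whose maximal minors are all nonzero.

Compute a rational $\eta>0$ such that these minors keep their signs when each entry of $A$ changes by less than $\eta$. Call the resulting $m\times\rho$ matrices \emph{admissible}. They form a convex set. For any set $B$ of $\rho+1$ rows of an admissible matrix, Cramer's rule gives a linear relation among those rows with all coefficients nonzero. The signs $\mathrm{sg}_B(j)$ of these coefficients, for $j\in B$, do not depend on the matrix.

Apply the change of coordinates
\[
c_i\mapsto i+1+\eta\,c_i/\sqrt{1+c_i^2}\qquad(1\le i\le k)
\]
to both factors of $\Theta$. It is an analytic diffeomorphism onto a box and is semialgebraic over $\Q$. It therefore matches realizations with realizations, and preserves definability and the equations that compute them. From now on we assume that every realization satisfies $|c_i-(i+1)|<\eta$. We also put $c_0=1$.

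By quantifier elimination, write $\Theta$ as a Boolean combination of inequalities $P\le Q$. Here $P$ and $Q$ range over a finite set $\mathcal P$ of polynomials in $c_1,\dots,c_k,\bar c_1,\dots,\bar c_k$ with coefficients in $\N$. We include the $2k$ variables themselves in $\mathcal P$.

\subsection{Arithmetic from Comparisons}

\emph{Terms} are built from two symbols $o$ and $\delta$ using binary symbols $\mu_0,\dots,\mu_k$ and $\bar\mu_1,\dots,\bar\mu_k$. The \emph{slope} $[e]$ of a term is the polynomial given by $[o]=0$, $[\delta]=1$, and
\begin{align*}
[\mu_i(e_1,e_2)]&=[e_1]+c_i[e_2],\\
[\bar\mu_i(e_1,e_2)]&=[e_1]+\bar c_i[e_2].
\end{align*}
Slopes are closed under addition and under multiplication by a variable. So each $P\in\mathcal P$ is the slope of some term $e_P$, which we fix. Write $e_1\circ e_2$ for $e_1$ with $e_2$ substituted for $\delta$. Its slope is $[e_1][e_2]$. Let $\Delta=\mu_0(\delta,\delta)$, which has slope $2$. Let $\mathcal E$ be the set of subterms of $e_P$, $e_P\circ\Delta$ and $\Delta\circ e_P$, for $P\in\mathcal P$.

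For $F\subseteq\R^m$, write $(a,b)\sim_{i,s}(a^*,b^*)$ if $F$ contains points $(a,b,s,v)$ and $(a^*,b^*,s,v^*)$ with $v_i=v_i^*$. These two points \emph{witness} the relation.

\begin{definition}[Diagrams]
A \emph{diagram} in $F$ consists of vectors $s,\bar s\in\R^r$, a number $b_o$, numbers $a_e$ for $e\in\mathcal E$, and numbers $b_e$ for compound $e\in\mathcal E$. We require $a_\delta>a_o$. For each $e=\mu_i(e_1,e_2)$ in $\mathcal E$ we require
\begin{equation}\label{eq:diagram}
(a_{e_2},b_o)\sim_{0,s}(a_o,b_e),\qquad (a_{e_1},b_e)\sim_{i,s}(a_e,b_o).
\end{equation}
For $e=\bar\mu_i(e_1,e_2)$ we require the same with $\bar s$ in both relations. The diagram is \emph{good} if:
\begin{enumerate}
\item[(i)] $a_{e_P\circ\Delta}=a_{\Delta\circ e_P}$ for all $P\in\mathcal P$;
\item[(ii)] the formula for $\Theta$ is true when each $P\le Q$ is replaced by $a_{e_P}\le a_{e_Q}$;
\item[(iii)] if $a_{e_{c_i}}=a_{e_{\bar c_i}}$ for all $1\le i\le k$, then $s=\bar s$.
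\end{enumerate}
\end{definition}

A diagram has four witnesses for each compound term. Let $H\ge4$ be their total number, and list them in a fixed order. Let $\Psi(x^1,\dots,x^H)$ be the conjunction of three conditions on points of $\R^m$.
\begin{enumerate}
\item[(C1)] There is no set $B$ of $\rho+1$ coordinates such that $\mathrm{sg}_B(j)(x^H_j-x^1_j)>0$ for all $j\in B$.
\item[(C2)] If $x^1$ and $x^2$ agree in $\rho$ coordinates, then $x^1=x^2$.
\item[(C3)] If $x^1,\dots,x^H$ are the witnesses of a diagram, then that diagram is good.
\end{enumerate}
Every number in a diagram is a coordinate of a witness. The hypothesis of (C3) asks that coordinates naming the same number be equal, that the paired $v_i$ be equal, and that $a_\delta>a_o$. Thus $\Psi$ is a Boolean combination of comparisons $x^h_j\le x^{h'}_j$ with the same $j$ on both sides. In particular, it is invariant under a common translation of all the points. It also holds whenever $x^1=\dots=x^H$, since $a_\delta>a_o$ then fails.

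We say that $F$ \emph{satisfies} $\Psi$ if all $H$-tuples of its points do.

\begin{lemma}[From realizations to sets]\label{lem:sound}
Let $c$ be a realization. After a substitution $s\mapsto s_0+\varepsilon s$ with $s_0$ and $\varepsilon>0$ rational, the graph over $[0,1]^\rho$ of the map $G=(G_0,\dots,G_k)$,
\[
G_i(a,b,s)=a+c_i(s)\,b+\sum_{j=1}^r(i+1)^{j+1}s_j ,
\]
satisfies $\Psi$.
\end{lemma}

\begin{proof}
Choose the substitution so that $c$ is defined near $[0,1]^r$ and $|\partial c_i/\partial s_j|<\eta$ on that cube. The Jacobian of $(a,b,s)\mapsto(a,b,s,G)$ is then admissible on $[0,1]^\rho$. The difference of two points of the graph is an average of Jacobians applied to the difference of their arguments. This average is admissible, so its row relations give (C1) and its nonzero minors give (C2).

For this graph, \eqref{eq:diagram} reads
\[
b_e-b_o=a_{e_2}-a_o,\qquad a_e=a_{e_1}+c_i(s)(b_e-b_o).
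\]
By induction on terms, every diagram has
\[
a_e-a_o=[e]\big(c(s),c(\bar s)\big)\,(a_\delta-a_o).
\]
Now (i) holds because both terms have slope $2P$. Condition (ii) holds because $(c(s),c(\bar s))\in\Theta$, and (iii) because $c$ is injective.
\end{proof}

For an arbitrary set $F$, a diagram performs this arithmetic only to first order. Condition (i) ensures that the higher-order errors do not change any comparison.

\begin{lemma}[From sets to realizations]\label{lem:rigid}
Let $F\subseteq\R^m$ be definable in $\cR$ and satisfy $\Psi$. Then $\dim F\le\rho$. If $\dim F=\rho$, the constraint has a realization definable in $\cR$.
\end{lemma}

\begin{proof}
By (C2), the projection of $F$ to $(a,b,s)$ is injective, so $\dim F\le\rho$. Suppose equality holds. Then $F$ contains the graph of a definable analytic map $G$ on an open box $W\times S\subseteq\R^2\times\R^r$.

By (C2) again, each $G_i$ is injective as a function of $a$ alone and as a function of $b$ alone. After shrinking the box, no $\partial_aG_i$ or $\partial_bG_i$ vanishes on it. Fix $(a_o,b_o)\in W$, and define on $S$
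\[
\gamma_i(s)=\frac{\partial_bG_i}{\partial_aG_i}(a_o,b_o,s),\qquad c_i(s)=\frac{\gamma_i(s)}{\gamma_0(s)} .
\]
The map $c=(c_1,\dots,c_k)$ is definable and analytic. We show that it is a realization.

Fix $s,\bar s\in S$. By the implicit function theorem, \eqref{eq:diagram} determines $(b_e,a_e)$ near $(b_o,a_o)$ as an analytic function of $(a_{e_1},a_{e_2})$ near $(a_o,a_o)$. Up to terms of order two,
\[
a_{e_2}-a_o=\gamma_0(s)(b_e-b_o),\qquad a_e-a_{e_1}=\gamma_i(s)(b_e-b_o).
\]
The same holds for $\bar\mu_i$ with $\bar s$. Put $\zeta=a_\delta-a_o$. By induction, each term $e$ determines an analytic germ $\hat e$ with $a_e=a_o+\hat e(\zeta)$ and
\[
\hat e(0)=0,\qquad \hat e'(0)=[e]\big(c(s),c(\bar s)\big).
\]
Substitution of terms corresponds to composition of germs.

Every sufficiently small $\zeta>0$ gives a diagram in $F$, which is good by (C3). By (i) and analyticity, each $\hat e_P$ commutes with $\hat\Delta(\zeta)=2\zeta+O(\zeta^2)$.

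We claim that $\hat e_P'(0)=\hat e_Q'(0)$ implies $\hat e_P=\hat e_Q$. Otherwise $\hat e_P-\hat e_Q=\kappa\zeta^j+O(\zeta^{j+1})$ with $\kappa\ne0$ and $j\ge2$. Then
\begin{align*}
\hat e_P\circ\hat\Delta-\hat e_Q\circ\hat\Delta&=2^j\kappa\zeta^j+O(\zeta^{j+1}),\\
\hat\Delta\circ\hat e_P-\hat\Delta\circ\hat e_Q&=2\kappa\zeta^j+O(\zeta^{j+1}).
\end{align*}
The left sides are equal, which is a contradiction.

Hence, for small $\zeta>0$, the sign of $a_{e_P}-a_{e_Q}$ equals the sign of $P-Q$ at $(c(s),c(\bar s))$, also when that sign is zero. Condition (ii) now gives $(c(s),c(\bar s))\in\Theta$. Condition (iii) shows that $c(s)=c(\bar s)$ implies $s=\bar s$.
\end{proof}

\subsection{Construction of the Formula}

Given $g\in\N$, put
\[
n=(H-1)g+1,\qquad w=Hmn,\qquad d=w+(k+1)n .
\]
There are $H$ rounds. The offsets of round $h$ are, in order:
\begin{itemize}
\item a \emph{pad} $\bar u^{h-1}\in(0,1]^w$, if $h>1$;
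\item \emph{data} $X^h=(X^h_1,\dots,X^h_n)$, with each block $X^h_l\in(0,1]^m$;
\item a pad $u^h\in(0,1]^w$, if $h<H$.
\end{itemize}
Let $L$ be defined by two conditions.
\begin{enumerate}
\item[(L1)] $\Psi(X^1_l,\dots,X^H_l)$ holds for every $l\le n$.
\item[(L2)] If $X^1=\dots=X^H$, then $u^h=\bar u^h$ for every $h<H$.
\end{enumerate}
The pads make the case of equal data the most expensive one. In that case they occupy $w$ ghosts at each cut. In every other case those ghosts are free to store all the data.

\subsection{Universality and Uncomputability}

\begin{theorem}[Universality]\label{thm:univ}
From a constraint and $g\in\N$ one can compute an order formula $\pi$ and a number $d$ with the following properties.
\begin{enumerate}
\item[(a)] If $y'=f(y)$ computes a realization, then $\pi$ has a monitor of dimension $d$ that uses only this equation.
\item[(b)] Every monitor for $\pi$ has dimension at least $d$.
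\item[(c)] If $\pi$ has an $\cR$-monitor of dimension at most $d+g$, then some realization is definable in $\cR$.
\end{enumerate}
For a fixed constraint, both $d$ and the number of operators in $\pi$ are $O(g+1)$.
\end{theorem}

\begin{proof}
Take $\pi=\pi_L$ and $d$ as above. The construction is effective. For a fixed constraint it has $O(n)$ events and comparisons.

\emph{Upper bound.} Let $G$ be as in Lemma~\ref{lem:sound}. The monitor uses its modes and $q$ to check that the signal is some $\sigma_t$, and reads offset $t_i$ as $q-2i$. At the start it chooses one of two branches.

The first branch stores all $w$ data offsets. It accepts if (L1) holds and the $X^h$ are not all equal.

The second branch computes, for each block $(a,b,s,v)$, the checksum $v-G(a,b,s)\in\R^{k+1}$. It keeps the $n$ checksums of round $1$ in $(k+1)n$ ghosts, and checks that block $l$ has the same checksum in every round. It uses the other $w$ ghosts to store $u^h$ and compare it with $\bar u^h$. It accepts if all these equalities hold.

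While data are being read, no pad is stored, so $w\ge m+k$ ghosts are available as workspace. The monitor stores the current block there. Let $i$ be the last event of the block. At time $2i+1$ the monitor sets at most $k$ ghosts to $I(s)$, and follows $y'=f(y)$ until $q=2i+1+\theta(s)$. This ends before the next event. A jump then computes the checksum.

The first branch accepts only points of $L$. If the second accepts, then for each $l$ the points $X^1_l,\dots,X^H_l$ lie on one translate of the graph of $G$. So (L1) holds by Lemma~\ref{lem:sound}, and (L2) holds because the pads agree. Conversely, a point of $L$ is accepted by the second branch if its $X^h$ are all equal, and by the first otherwise. This proves (a).

\emph{Lower bound.} Consider an $\cR$-monitor for $\pi$ of dimension $D$. Put $\nu=mn+(H-1)w$ and write $\xi=(X,u^1,\dots,u^{H-1})\in(0,1)^\nu$. Let $\iota(\xi)$ have data $X$ in every round, and pads $\bar u^h=u^h$. Then $\iota(\xi)\in L$.

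Take $U$ and $z_h$ from Lemma~\ref{lem:splice}. Shrink $U$ so that each $z_h$, and also $z=(z_1,\dots,z_{H-1})$, has constant rank. Fix $\xi_0\in U$. Let $K_h$ be the kernel of the derivative of $z_h$ at $\xi_0$, so $\codim K_h\le D$. Put
\[
K_+=K_1+\dots+K_{H-1},\qquad K_\cap=K_1\cap\dots\cap K_{H-1}.
\]
Write $\mathrm{pr}_l:\R^\nu\to\R^m$ for the projection to block $l$ of $X$.

\emph{Step 1: $\codim K_+\ge(k+1)n$.} Take vectors $\omega_h\in K_h$, with sum $\omega$. By the constant rank theorem, $\omega_h$ extends to a smooth vector field near $\xi_0$ that is tangent to the fibres of $z_h$. Start at $\xi^1=\xi_0$ and follow these fields in turn, each for a small time $\varepsilon>0$. This gives points $\xi^1,\dots,\xi^H$ with
\[
z_h(\xi^h)=z_h(\xi^{h+1}),\qquad \xi^H-\xi^1=\varepsilon\omega+O(\varepsilon^2).
\]
By Lemma~\ref{lem:splice} and (C1), the vector $\mathrm{pr}_l(\omega)$ does not have the strict sign pattern $\mathrm{sg}_B$ on any $B$. A subspace of $\R^m$ of dimension greater than $\rho$ projects onto $\R^B$ for some set $B$ of $\rho+1$ coordinates, and so contains every sign pattern on $B$. Therefore $\dim\mathrm{pr}_l(K_+)\le\rho$ for every $l$. This gives $\codim K_+\ge(m-\rho)n=(k+1)n$.

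\emph{Step 2: the common fibre is large.} Each $K_h$ is a subspace of $K_+$. Adding codimensions within $K_+$ gives
\begin{align*}
\codim K_\cap&\le\codim K_++\sum_h(\codim K_h-\codim K_+)\\
&\le(H-1)D-(H-2)(k+1)n .
\end{align*}
The fibre $Z=\{\xi\in U:z(\xi)=z(\xi_0)\}$ is a definable submanifold of dimension $\dim K_\cap$. Substituting the values of $\nu$ and $d$, we get
\[
\dim Z\ge\rho n-(H-1)(D-d).
\]

\emph{Step 3: the data determine a point of $Z$.} Let $\xi,\xi^*\in Z$ have the same $X$. Splice them, using $\xi$ in rounds $1,\dots,h$ and $\xi^*$ afterwards. By (L2), their $h$-th pads agree. This holds for every $h<H$, so $\xi=\xi^*$.

Let $F_l=\mathrm{pr}_l(Z)$. By Step 3, $Z$ injects definably into $F_1\times\dots\times F_n$. Hence
\[
\rho n-(H-1)(D-d)\le\sum_{l=1}^n\dim F_l .
\]
Any $H$ points of $Z$ can be spliced, so each $F_l$ satisfies $\Psi$ by (L1). Lemma~\ref{lem:rigid} gives $\dim F_l\le\rho$, and therefore $D\ge d$. Every monitor is an $\R_{\rm an}$-monitor, so this proves (b).

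If $D\le d+g$, the left side is at least $(\rho-1)n+1$. Then some $F_l$ has dimension $\rho$, and Lemma~\ref{lem:rigid} proves (c).
\end{proof}

A constraint can state a differential equation through a bound on the Taylor remainder. This answers the question of the introduction.

\begin{theorem}[Every equation is needed]\label{thm:ode}
Let $f$ be a polynomial vector field on $\R^\ell$ with rational coefficients. For every $g\in\N$ there is an order formula $\pi$, with $O(g+1)$ operators and least monitor dimension $d=O(g+1)$, such that:
\begin{enumerate}
\item some monitor for $\pi$ of dimension $d$ uses only $y'=f(y)$;
\item if $\pi$ has an $\cR$-monitor of dimension at most $d+g$, then $\cR$ defines $\Phi_f$ on $(-\varepsilon,\varepsilon)\times W$ for some $\varepsilon>0$ and some open box $W\subseteq\R^\ell$.
\end{enumerate}
The implied constants depend only on $f$.
\end{theorem}

\begin{proof}
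Take $k=2\ell+1$ and $r=\ell+1$, with coordinates $(\tau,u,y)\in\R\times\R^\ell\times\R^\ell$. Let $\Theta$ be the conjunction of
\begin{align}
u=\bar u&\to\|\bar y-y-(\bar\tau-\tau)f(y)\|^2\le|\bar\tau-\tau|^3,\label{eq:taylor}\\
(\tau,y)=(\bar\tau,\bar y)&\to u=\bar u.\label{eq:inj}
\end{align}
On a small box with $0<\tau<1$, the map $c(\tau,u)=(\tau,u,\Phi_f(\tau,u))$ is a realization. Indeed, the squared norm in~\eqref{eq:taylor} is uniformly $O(|\bar\tau-\tau|^4)$, and $\Phi_f(\tau,\cdot)$ is injective. The equation $y'=f(y)$ computes $c$. So Theorem~\ref{thm:univ}(a) and (b) give (1) and show that $d$ is the least dimension.

Under the hypothesis of (2), Theorem~\ref{thm:univ}(c) gives a definable realization. Its image has dimension $\ell+1$, and on that image $(\tau,u)$ determines $y$ by~\eqref{eq:taylor}. So the image contains the graph of a definable map $Y(\tau,u)$ on an open box. Letting $\bar\tau\to\tau$ in~\eqref{eq:taylor} shows that $\partial_\tau Y=f(Y)$.

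Fix $\tau_0$ in the box. By~\eqref{eq:inj}, $Y(\tau_0,\cdot)$ is injective, so its image contains an open box $W$. The identity
\[
\Phi_f\big(t,Y(\tau_0,u)\big)=Y(\tau_0+t,u)
\]
defines the flow on $(-\varepsilon,\varepsilon)\times W$ for small $\varepsilon$.
\end{proof}

To treat all elementary monitors at once, we need an equation that they can solve only for integer values of a parameter. We use the following published fact. It is the implicit definability theorem of Jones and Wilkie~\cite{JW08}, applied to $\R^{\rm RE}$, which is model complete~\cite{vdD88} and polynomially bounded.\footnote{The theorem is stated for total functions. Apply it to $1/(1+x^2)$ and to the exponential, sine and cosine of that function, and name each occurrence of $1/(1+x^2)$ by a new unknown.}

\begin{quote}
Let $y(\tau)$ be a function on an open interval, definable in $\R^{\rm RE}$. On some open subinterval there are analytic functions $x_1=y,x_2,\dots,x_N$ that satisfy $N$ equations, polynomial over $\R$ in $\tau$ and the $x_j$, $\exp x_j$, $\sin x_j$, $\cos x_j$, whose Jacobian with respect to $x$ is nonsingular along $x(\tau)$.
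\end{quote}

\begin{lemma}[Detecting integers]\label{lem:int}
For $\lambda\in\R$, consider
\begin{equation}\label{eq:gamma}
\frac{\dd y}{\dd\tau}=1-\Big(1+\frac\lambda\tau\Big)y .
\end{equation}
If $\lambda\in\N$, this equation has a solution in $\Q[1/\tau]$. Otherwise it has no solution definable in $\R^{\rm RE}$ on any open interval that avoids $0$.
\end{lemma}

\begin{proof}
A formal Laurent series in $1/\tau$ solves~\eqref{eq:gamma} exactly when it is $\sum_{j\ge0}a_j\tau^{-j}$ with
\[
a_0=1,\qquad a_{j+1}=(j-\lambda)a_j .
\]
This series terminates if $\lambda\in\N$, and diverges everywhere otherwise. It therefore suffices to show that a definable solution $y$ yields a solution in $\CC(\tau)$.

Take a nonsingular system for $y$ as above. Append the unknowns $\log|\tau|$ and $\tau+\lambda\log|\tau|$ with their defining equations. The system stays nonsingular. Let $K$ be the field of meromorphic germs, at a point of the interval, generated over $\CC$ by $\tau$ and all $x_j$, $\exp x_j$ and $\exp(\mathrm{i}x_j)$. By nonsingularity, $K$ is closed under $\partial=\dd/\dd\tau$. It contains $E=|\tau|^\lambda\exp\tau$, and $\partial E=hE$ with $h=1+\lambda/\tau$.

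In the space $\Omega_{K/\CC}$ of K\"ahler differentials, consider the forms
\[
\frac{\dd(\exp x)}{\exp x}-\dd x,\qquad x\in\{x_j,\mathrm{i}x_j\}.
\]
They are closed and vanish on $\partial$. Applying $\dd$ to the nonsingular system shows that they span $\Omega_{K/\CC}$ together with $\dd\tau$. Since $\dd\tau(\partial)=1$, they span the space of forms that vanish on $\partial$. Choose a basis $\omega_1,\omega_2,\dots$ of that space among them.

Let $\mathcal D$ be the Lie derivative along $\partial$, given by
\[
\mathcal D(u\,\dd v)=\partial u\,\dd v+u\,\dd(\partial v).
\]
By Cartan's formula, $\mathcal D\omega_j=0$. The form $\beta=\dd y-(1-hy)\,\dd\tau$ vanishes on $\partial$, and direct computation gives $\mathcal D\beta=-h\beta$. Thus $\mathcal D(E\beta)=0$. Writing $E\beta=\sum_j\kappa_j\omega_j$, we get $\partial\kappa_j=0$, so $\kappa_j\in\CC$. Hence $E\beta$ is closed:
\[
0=\dd E\wedge\dd y-(1-hy)\,\dd E\wedge\dd\tau+hE\,\dd y\wedge\dd\tau .
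\]
So $\dd\tau,\dd E,\dd y$ are linearly dependent over $K$, and $\tau,E,y$ are algebraically dependent over $\CC$.

The function $E$ is transcendental over $\CC(\tau)$, because along a real half-line it grows or decays faster than every power. So $y$ is algebraic over $\CC(\tau,E)$. The derivation extends uniquely to algebraic extensions, so the conjugates of $y$ also solve~\eqref{eq:gamma}. Their mean is a solution in $\CC(\tau,E)$. Expand it as a Laurent series in $E$ over $\CC(\tau)$. Since $\partial(RE^j)=(\partial R+jhR)E^j$ for $R\in\CC(\tau)$, the coefficient of $E^0$ is a solution in $\CC(\tau)$.
\end{proof}

\begin{corollary}\label{cor:levels}
In each case below, and for every $g$, there is an order formula whose least monitor dimension $d=O(g+1)$ is attained using only the given equation, while every monitor in the given class has dimension greater than $d+g$:
\begin{enumerate}
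\item $y'=y$, and the algebraic monitors;
\item $y_1'=y_2,\ y_2'=-y_1$, and the affine monitors whose matrices have only real eigenvalues;
\item $v'=-v^2,\ y'=1-y+vy$, and the elementary monitors.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ode}. For (1), $\exp$ is not semialgebraic on any interval. For (2), the restricted flows of these monitors are definable from $\exp|_{[0,1]}$, and Bianconi~\cite{Bia97} proved that the real exponential field defines the sine on no open interval. For (3), start the flow at a point of $W$ with $v_0\ne0$, and put $\tau=t+1/v_0$. Then $v=1/\tau$, and $y$ solves~\eqref{eq:gamma} with $\lambda=-1$. By Lemma~\ref{lem:int} this flow is not definable in $\R^{\rm RE}$.
\end{proof}

Every order formula has a discrete monitor, which stores all the offsets. So the minimum in the next theorem is always finite.

\begin{theorem}[Uncomputability]\label{thm:undec}
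Let $\mathcal C$ be a class of elementary monitors that contains all discrete monitors, such as the discrete, algebraic or affine monitors. For no $C\in\N$ is there an algorithm that, given an order formula, finds the least dimension of a monitor for it in $\mathcal C$ to within additive error $C$.
\end{theorem}

\begin{proof}
It is undecidable whether a polynomial $\Gamma$ with integer coefficients has a zero in $\N^\ell$~\cite{Mat93}. Given $\Gamma$, take $r=1$ and coordinates $(\tau,\lambda,y)\in\R\times\R^\ell\times\R^\ell$. Let $\Theta$ require $\tau>0$, $\lambda=\bar\lambda$, $\Gamma(\lambda)=0$ and, for all $j$,
\[
\big|\bar y_j-y_j-(\bar\tau-\tau)(1-y_j-\lambda_jy_j/\tau)\big|^2\le|\bar\tau-\tau|^3 .
\]
Compute $\pi$ and $d$ by Theorem~\ref{thm:univ} with $g=2C$.

Suppose $\Gamma$ has a zero $\lambda\in\N^\ell$. Let $y_j\in\Q[1/\tau]$ solve~\eqref{eq:gamma} with parameter $\lambda_j$. On a short positive interval, $\tau\mapsto(\tau,\lambda,y(\tau))$ is a realization that is semialgebraic over $\Q$. The equation $y'=0$ computes it. So $\pi$ has a discrete monitor of dimension $d$, and the least dimension in $\mathcal C$ is $d$.

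Conversely, suppose $\pi$ has a monitor in $\mathcal C$ of dimension at most $d+2C$. Then some realization is definable in $\R^{\rm RE}$. On its image, $\lambda$ is a constant zero of $\Gamma$ and $\tau$ determines $y$. The realization is continuous and injective, so $\tau$ ranges over an open interval. Each $y_j$ is then a definable solution of~\eqref{eq:gamma} with parameter $\lambda_j$. Lemma~\ref{lem:int} gives $\lambda\in\N^\ell$.

An estimate with error at most $C$ is therefore at most $d+C$ exactly when $\Gamma$ has a zero in $\N^\ell$.
\end{proof}

\section{Future Work}\label{sec:future}

We leave the following questions open.
\begin{itemize}
\item \emph{Larger savings.} The savings in Proposition~\ref{prop:example} are unbounded factors. Those proved in Corollary~\ref{cor:levels} are constant factors close to one. Can transcendental flows save an unbounded factor over algebraic ones?
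\item \emph{Unrestricted monitors.} Theorem~\ref{thm:undec} needs elementary flows, since a general monitor can solve~\eqref{eq:gamma} for noninteger $\lambda$. Is the least dimension over all monitors computable?
\item \emph{Finite libraries.} Suppose finitely many equations sufficed for optimal monitors of all formulas. By Theorem~\ref{thm:ode}, their flows would locally define the flow of every polynomial equation over $\Q$. We have excluded this only for elementary flows.
\end{itemize}

\section{Related Work}\label{sec:related}

Ahmad and Jeannin~\cite{AJ21}, building on dTL$^2$~\cite{JP14}, introduce the timing of hybrid programs that prompted our question. Our proofs do not depend on their calculus. Platzer and Tan~\cite{PT20} use linear differential ghosts in a complete axiomatization of algebraic invariants. Their ghosts serve a proof about given dynamics, whereas ours recognize a timing property and we minimize their number.

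Alur, Feder and Henzinger~\cite{AFH96} and Maler, Nickovic and Pnueli~\cite{MNP06} translate metric interval temporal logic into timed automata. Henzinger, Kopke and Wong-Toi~\cite{HKW95} study the power of additional clocks. Finkel~\cite{Fin06} proves that minimizing the clocks of a timed automaton is undecidable. That result concerns general timed languages, while each of our formulas admits a single fixed sequence of events in bounded time. Cassez and Larsen~\cite{CL00} show that stopwatch automata with unobservable behaviour accept the languages of linear hybrid automata, and a recent preprint~\cite{Lat26} gives a latency property that linear hybrid automata cannot express. These two works compare expressiveness. All our formulas can be recognized with clocks, and the differences appear only in dimension.

Register bounds for monitors of discrete streams are given by Ferr\`ere, Henzinger and Sara\c{c}~\cite{FHS18}, who compare counters with adders, and by Cano et al.~\cite{CHKS26} for affine register machines. We know of no earlier result showing that a Boolean timing property forces transcendental dynamics on its smallest monitors.

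Several ideas in our proofs are borrowed. Lemma~\ref{lem:splice} is a rectangle argument for real-valued messages, in the tradition of Mount and Reiter~\cite{MR74} and Abelson~\cite{Abe80}. Encoding arithmetic by incidences goes back to von Staudt and underlies Mn\"ev's universality theorem~\cite{Mne88}. There the unknowns are finitely many numbers, and here they are functions. Our diagrams are closure figures of the kind studied in web geometry~\cite{BB38}. The commutation argument in Lemma~\ref{lem:rigid} is the uniqueness part of Koenigs' linearization theorem~\cite{Koe84}. Lemma~\ref{lem:int} uses Ax's method of differentials~\cite{Ax71}. Bianconi~\cite{Bia97} and McCulloch~\cite{McC23} likewise combine implicit definitions with functional transcendence. Denef and Lipshitz~\cite{DL84} obtain undecidability from differential equations that force a parameter to be an integer.

\section{Conclusion}\label{sec:conclusion}

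Clocks suffice to check bounded timing requirements of the kind studied here, but they need not do so with the fewest variables. For exact nondeterministic monitors, every polynomial differential equation over $\Q$ is needed, up to local definability, by the minimum-dimension monitors of some STL formula of depth two. The same construction shows that the least dimension of an affine monitor with real-arithmetic jumps cannot be computed.

\end{document}
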